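# Convex action spaces for truncated parameters on symmetric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a Euclidean parameter lies in a closed convex set, any estimator can be moved into that set at no cost in risk. We determine the simply connected symmetric spaces on which this principle is valid. It holds for all compact strongly convex sets if and only if every compact irreducible factor of the space has rank one. On any product of spheres, projective spaces and Hadamard manifolds, a minimax-regret projection improves every estimator that leaves the set, whatever the model and the size of the set. The projection also removes randomization and yields a Rao–Blackwell theorem. Moreover, every distribution on the set has a unique Fréchet mean, which lies in the set. This covers directions, axes, spatial rotations and planar shapes. In contrast, every simply connected compact irreducible space of higher rank contains a convex parameter set for which an admissible estimator never takes a value in the set.

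## 1. Introduction

Prior information often confines an estimand to a closed convex set $K$. In $\mathbb R^p$, under squared error, one then takes $K$ as the action space. Projection on $K$ improves any estimator that leaves it, and averaging removes randomization [7]. The theory of restricted parameter spaces starts from these two reductions [20, 22].

Many parameters, however, are directions, axes, shapes, rotations or subspaces. They belong to compact symmetric spaces, where squared distance is not convex and the nearest-point projection can increase distances.

Kanika and Kumar [10] studied the choice of action space on the circle. They showed that projection on an arc never increases the distance to a point of the arc exactly when the arc has length at most $2\pi/3$. For longer arcs, up to a semicircle, they obtained an improvement in risk under conditions on the distribution of the estimator. They also asked for an extension to higher-dimensional spheres. Their work raises a question that does not depend on any particular projection: *on which spaces is a convex parameter set always an adequate action space?*

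The answer is known to be positive in Hadamard spaces; see Sturm [21], and McCormack and Hoff [19] for the statistical consequences. In positive curvature, the standard results confine the set to a ball. Building on Karcher [11] and Kendall [14], Afsari [1] proved that the Fréchet mean is unique if the support lies in a ball of radius less than $\frac12\min\{\mathrm{inj},\pi/\sqrt\Delta\}$. Here $\mathrm{inj}$ is the injectivity radius and $\Delta$ is an upper bound on the curvature. He also showed that the mean of a discrete distribution in such a ball lies in the closed convex hull of the support.

Recent quantitative work under a ball condition is in [3]. Related extension and retraction theorems under curvature bounds are due to Lang and Schroeder [17] and Lytchak and Petrunin [18]. On a general manifold, uniqueness of geodesics cannot replace the ball condition [15]. Afsari's balls accommodate every compact strongly convex subset of a sphere, but they fail to do so in projective spaces.

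We answer the question for all simply connected symmetric spaces (Theorem 4.1). The deciding quantity is the rank of the compact irreducible factors. If all have rank one, convexity alone suffices. If one has higher rank, the principle fails, even for randomized estimators. In the special unitary groups, requiring estimates to respect a convex restriction can almost double the Bayes risk.

Throughout, $Z$ has distribution $\mathsf P_\nu$, $\nu\in\Omega$. The estimand $h(\nu)$ lies in a known subset $K$ of a complete connected Riemannian manifold $(M,d)$. Unless stated otherwise, the risk $\mathsf R$ refers to the loss
$$
\mathsf L(\nu,a)=d^2(h(\nu),a),\qquad a\in M. \tag{1.1}
$$

Section 2 treats convexity, means and projection. Section 3 constructs the improved estimators and applies them to several parameter spaces. Section 4 gives the converse and the classification. The main proofs are in the Appendix.

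## 2. Definitions and preliminary results

Geodesic segments are parametrized on $[0,1]$, and $(v,w)$ denotes the Riemannian inner product. We refer to [8] for standard facts on symmetric spaces.

### 2.1. Convexity

**Definition 2.1 (Strongly convex).** A set $K\subset M$ is strongly convex if any two of its points are joined by exactly one minimal geodesic of $M$, and that geodesic lies in $K$. The class of nonempty compact strongly convex sets is denoted by $\mathfrak C(M)$.

**Definition 2.2.** The class $\mathfrak M$ consists of the finite Riemannian products in which each factor, with an arbitrary scale, is one of the following:

- a Hadamard manifold, that is, a complete simply connected manifold of nonpositive curvature;
- a compact symmetric space of rank one, that is, a sphere $\mathbb S^m$ $(m\ge1)$ or a projective space $\mathbb RP^m$, $\mathbb CP^m$, $\mathbb HP^m$ or $\mathbb OP^2$.

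Let $M\in\mathfrak M$ and $K\in\mathfrak C(M)$. In these spaces, a point is joined to each of its cut points by several minimal geodesics. Hence $d^2$ is smooth near $K\times K$. For $k,\theta\in K$, let $\log_k\theta$ be the initial velocity of the segment from $k$ to $\theta$. The gradient of $d^2(\cdot,\theta)$ at $k$ is $-2\log_k\theta$. Let $T_kK$ be the closure of $\{t\log_k\theta:t\ge0,\ \theta\in K\}$.

**Lemma 2.1.** *The cone $T_kK$ is convex. If $k$ minimizes over $K$ a function $f$ that is smooth near $k$, then $(\nabla f(k),v)\ge0$ for all $v\in T_kK$.*

### 2.2. Fréchet mean

For a probability measure $\mu$ with finite second moment, put
$$
F_\mu(x)=\int d^2(x,\theta)\,d\mu(\theta).
$$
A Fréchet mean of $\mu$ is a minimizer of $F_\mu$ over the whole of $M$. Bayes estimates under (1.1) are Fréchet means of posterior distributions.

We first consider the analogue of the circular mean direction.

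**Lemma 2.2.** *Let $M$ be a compact symmetric space of rank one, scaled to have diameter $\pi$, and let $K\in\mathfrak C(M)$. There is $\gamma>0$ such that, for every nonzero finite measure $\mu$ on $K$, the function*
$$
f(x)=\int\cos^2\{d(x,\theta)/2\}\,d\mu(\theta)
$$
*has exactly one critical point $m$ in $K$, and*
$$
f(m)-f(x)\ge\gamma\,\mu(K)\sin^2\{d(x,m)/2\}\qquad\text{for all }x\in M.
$$

For $\mathbb RP^m$, this is essentially the Perron–Frobenius theorem. The Gram matrices arising in the other projective spaces need not be real, and our proof works with the tangent cones of $K$ instead. A reweighting argument transfers the lemma to the Fréchet mean.

**Proposition 2.1.** *Let $M\in\mathfrak M$ and $K\in\mathfrak C(M)$. There is $c_K>0$ with the following property. For every probability measure $\mu$ on $K$, the equation $\int\log_m\theta\,d\mu(\theta)=0$ has exactly one solution $m\in K$, and*
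$$
F_\mu(x)\ge F_\mu(m)+c_K\,d^2(x,m)\qquad\text{for all }x\in M. \tag{2.1}
$$
*In particular, $m$ is the only Fréchet mean of $\mu$.*

### 2.3. Projection

A randomized action is a probability measure $Q$ on $M$. Its loss at $\theta$ is $F_Q(\theta)$.

**Definition 2.3 (Regret projection).** Let $Q$ have finite second moment. Its regret projection $\Pi(Q)$ is a minimizer over $M$ of
$$
G_Q(x)=\max_{\theta\in K}\{d^2(x,\theta)-F_Q(\theta)\}.
$$
We write $\Pi(a)$ when $Q$ is the point mass at $a$.

Minimizing a maximal difference of risks is a known way to look for dominating procedures [12]. Here it is applied to a single action, so $\Pi$ does not depend on the model. In $\mathbb R^p$, $\Pi(Q)$ is the point of $K$ nearest to the mean of $Q$.

## 3. Improving estimators of truncated parameters

**Theorem 3.1.** *Let $M\in\mathfrak M$ and $K\in\mathfrak C(M)$. The regret projection exists, is unique and belongs to $K$. It satisfies*
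$$
d^2(\Pi(Q),\theta)+c_K\int d^2(a,\Pi(Q))\,dQ(a)\le\int d^2(a,\theta)\,dQ(a)\qquad\text{for all }\theta\in K. \tag{3.1}
$$
*It depends continuously on $F_Q|_K$ in the uniform norm, and it commutes with every isometry of $M$ that preserves $K$.*

For $a\notin K$, the point $\Pi(a)$ is therefore strictly closer than $a$ to every point of $K$. So $\Pi(\delta)$ improves on an estimator $\delta$ under any loss that increases with distance, including the loss $1-\cos d$ of [10].

Now let $T$ be a sufficient statistic, possibly $Z$ itself, and let $\delta$ be any estimator, possibly randomized. Since $M$ is a Polish space, the conditional law $Q_T$ of $\delta$ given $T$ has a version free of $\nu$. Put $\delta^*=\Pi(Q_T)$, using a fixed point of $K$ where $Q_T$ has infinite second moment. The continuity of $\Pi$ makes $\delta^*$ measurable. Taking expectations in (3.1) gives the following Rao–Blackwell theorem.

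**Corollary 3.1.** *If $M\in\mathfrak M$ and $h(\Omega)\subset K\in\mathfrak C(M)$, then*
$$
\mathsf R(\nu,\delta^*)+c_K\,\mathsf E_\nu d^2(\delta,\delta^*)\le\mathsf R(\nu,\delta)\qquad\text{for all }\nu\in\Omega.
$$
*Thus the nonrandomized $K$-valued functions of $T$ form an essentially complete class. An estimator of finite risk is inadmissible if it leaves $K$ with positive probability for some $\nu$.*

**Remark 3.1.** Suppose that $K$ is the closure of an increasing union of sets $K_j\in\mathfrak C(M)$. The projections of $Q$ on the $K_j$ form a bounded sequence, by (3.1). Any limit point satisfies (3.1) for $K$, with $c_K=0$. This covers closed semicircles and hemispheres.

### 3.1. Applications of Theorem 3.1

**Example 3.1 (Circle).** Let $K=[-\beta,\beta]$ with $0<\beta<\pi/2$, and let $a\in[\beta,\pi]$. For $x\in K$,
$$
G_a(x)=\max\{(x-\beta)^2-(a-\beta)^2,\ (x+\beta)^2-(2\pi-a-\beta)^2\}.
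$$
Hence
$$
\Pi(a)=\min\{\beta,\ (\pi-a)(\pi-\beta)/\beta\},\qquad \Pi(-a)=-\Pi(a).
$$
This is the nearest endpoint except when $a$ is close to $\pi$, where $\Pi$ passes linearly across the arc. The threshold $2\pi/3$ of [10] is therefore a property of the nearest-point rule. Every arc shorter than a semicircle is an adequate action space in every model.

**Example 3.2 (Axes and rotations).** Measure distance in $\mathbb RP^{p-1}$ by the angle between lines. A closed convex cone in $\mathbb R^p$ whose nonzero vectors have positive pairwise inner products defines a set in $\mathfrak C(\mathbb RP^{p-1})$. For cones close to the positive orthant, an enclosing ball must have radius close to $\arccos(p^{-1/2})$ or larger. This exceeds the radius $\pi/4$ allowed in [1] when $p\ge3$, and it tends to the diameter of the space as $p\to\infty$. Since $SO(3)$ is $\mathbb RP^3$ up to scale, spatial rotations are included.

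**Example 3.3 (Planar shapes).** The shapes of $q$ labelled points in the plane form $\mathbb CP^{q-2}$ [13]. For any distribution on a compact strongly convex family of shapes, Lemma 2.2 shows that the full Procrustes mean is unique and belongs to the family. Proposition 2.1 gives the same conclusion for the Fréchet mean. The sets of Example 3.2 remain strongly convex in complex projective space, so the ball condition is exceeded here too.

**Example 3.4 (Products).** Tori, cylinders and the pose space $SO(3)\times\mathbb R^3$ belong to $\mathfrak M$. The restriction may link the coordinates, as does $0\le\theta_1\le\dots\le\theta_k\le b<\pi$ on a torus. No independence is needed.

## 4. A characterization among symmetric spaces

For a tangent vector $v$ of a compact symmetric space, let $\omega(v)$ be the square root of the largest eigenvalue of the Jacobi operator $R(\cdot,v)v$. Equivalently, $\omega(v)=\max_\alpha|\alpha(H)|$, where $H$ is a conjugate of $v$ in a Cartan subspace and $\alpha$ runs over the restricted roots.

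In a simply connected compact symmetric space, the cut locus coincides with the first conjugate locus (Crittenden [4]). Consequently,
$$
t\mapsto\exp(tv)\ \text{ is minimal if }\omega(v)\le\pi,\ \text{ and uniquely minimal if }\omega(v)<\pi. \tag{4.1}
$$

The next lemma reduces higher rank to two spaces. The first is $X_1=SU(3)/SO(3)$, realized as the totally geodesic submanifold of symmetric matrices in $SU(3)$. The second, $X_2$, is the space of oriented planes in $\mathbb R^5$.

**Lemma 4.1.** *Let $M$ be a simply connected compact irreducible symmetric space of rank at least two. For $X=X_1$ or $X=X_2$, suitably scaled, there is a totally geodesic isometric immersion $X\to M$ that preserves $\omega$.*

**Proposition 4.1.** *Let $M$ be as in Lemma 4.1. There is $K\in\mathfrak C(M)$ with the following properties.*

(i) *Some distribution on three points of $K$ has no Fréchet mean in $K$.*

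(ii) *Let $Z\in M$ have density proportional to $\exp\{-\kappa d^2(z,\theta)\}$, with $\theta\in K$. For every sufficiently small $\kappa>0$, there is an admissible estimator $\delta$ of $\theta$ that never takes a value in $K$. No $K$-valued estimator, randomized or not, has risk at most that of $\delta$ throughout $K$.*

We can now state the main result.

**Theorem 4.1.** *For a simply connected Riemannian symmetric space $M$, the following are equivalent.*

(a) *For every $K\in\mathfrak C(M)$ and $a\in M$, some $k\in K$ satisfies $d(k,\theta)\le d(a,\theta)$ for all $\theta\in K$.*

(b) *In every estimation problem with $h(\Omega)\subset K\in\mathfrak C(M)$, the $K$-valued estimators, with randomization allowed, form an essentially complete class.*

(c) *Every distribution on a set $K\in\mathfrak C(M)$ has a Fréchet mean in $K$.*

(d) *Every distribution on a set $K\in\mathfrak C(M)$ has exactly one Fréchet mean, and it lies in $K$.*

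(e) *Every compact irreducible factor of $M$ has rank one.*

### 4.1. Examples of higher rank

**Example 4.1 (Special unitary groups).** Give $SU(n)$, $n\ge3$, the metric induced by the Frobenius norm. For a unit vector $x\in\mathbb R^n$, put
$$
\iota(x)=\exp\{i\pi(I/n-xx^T)\}=e^{i\pi/n}(I-2xx^T).
$$
As $x$ moves from $x_0$ through an angle $r$ along a great circle, $\iota(x_0)^{-1}\iota(x)$ runs through the plane rotations of angles up to $2r$. The image is thus a geodesic with squared length $8r^2$ and $\omega=2r$.

For $0<\lambda\le1$, let $C_\lambda$ consist of the unit vectors in the cone generated by $\lambda e_j+(1-\lambda)(1,\dots,1)^T$, $1\le j\le n$. If $\lambda<1$, all angles within $C_\lambda$ are acute, so $\iota(C_\lambda)$ is strongly convex by (4.1).

Let $\mu$ be uniform on $\iota(e_1),\dots,\iota(e_n)$. The exponential form of $\iota$ gives
$$
F_\mu(I)\le\pi^2(1-1/n). \tag{4.2}
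$$
Since $s\mapsto\arccos^2\sqrt s$ is convex, every $x\in C_1$ satisfies
$$
F_\mu(\iota(x))=\frac8n\sum_j\arccos^2x_j\ge8\arccos^2(n^{-1/2}). \tag{4.3}
$$
For $n=3$, the bound in (4.2) is below $6.58$ and that in (4.3) is above $7.30$. Their ratio tends to $2$ as $n\to\infty$. Both bounds change arbitrarily little when the atoms are moved into $\iota(C_\lambda)$ with $\lambda$ near $1$.

With weakly informative data, estimates confined to a convex parameter set can therefore have almost twice the unrestricted Bayes risk.

The factor $2$ is the largest possible in nonnegative curvature. Let $v_\theta$ be the initial velocity of a minimal geodesic from $a$ to $\theta$. Toponogov's theorem gives $d(\theta,\theta')\le|v_\theta-v_{\theta'}|$. Hence $\min_KF_\mu\le\iint d^2\,d\mu\,d\mu\le2F_\mu(a)$ for every $a\in M$.

**Example 4.2 (Rotation groups and real Grassmannians).** For $n=3$, the preceding construction takes place inside $X_1$. Under the inclusion $SU(3)\subset SO(6)$, its segments have rotation angles at most $2r<\pi$ and remain uniquely minimal. Under the totally geodesic map $gg^T\mapsto g\mathbb R^3\subset\mathbb C^3=\mathbb R^6$, they have principal angles $r,r,0$ with $r<\pi/2$, and are again uniquely minimal [23].

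So (c) also fails in $SO(n)$ for $n\ge6$, and in the Grassmannian of $k$-planes in $\mathbb R^n$ for $\min(k,n-k)\ge3$.

## 5. Concluding remarks

On products of rank-one spaces and Hadamard manifolds, convexity of the parameter set restores both Euclidean reductions, although the loss need not be convex. Among simply connected symmetric spaces, there are no other spaces with this property.

Two questions remain open here. We have not classified the symmetric spaces that are not simply connected; $SO(4)$ and $SO(5)$ are among the undecided cases. Also, the sets in Proposition 4.1 lie in proper totally geodesic submanifolds. We do not know whether sets with interior points can show the same behaviour.

## Appendix

### A.1. Proof of Lemma 2.1

Let $v$ and $w$ be nonnegative multiples of vectors in $\log_kK$. For small $\varepsilon>0$, the points $\exp_k(\varepsilon v)$ and $\exp_k(\varepsilon w)$ lie in $K$, and so does their midpoint $m_\varepsilon$. Since $\log_km_\varepsilon=\varepsilon(v+w)/2+o(\varepsilon)$, we get $v+w\in T_kK$. Taking closures proves convexity.

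The second claim follows by differentiating $f$ along the segments of $K$ that start at $k$. ∎

### A.2. Proof of Lemma 2.2

We use the standard realization of $M$ as the set of primitive idempotents in a simple Euclidean Jordan algebra $V$; see [9] and [6, Chapters III–V]. For projective spaces, $V$ consists of Hermitian matrices with $A\circ B=(AB+BA)/2$, and $M$ consists of the rank-one projections. Spheres correspond to the algebras of rank two.

The inner product $\langle A,B\rangle=\operatorname{tr}(A\circ B)$ satisfies $\langle A\circ B,C\rangle=\langle A,B\circ C\rangle$. We need the following facts.

- **(J1)** $\langle x,y\rangle=\cos^2\{d(x,y)/2\}$ for $x,y\in M$, and the Riemannian metric is $2\langle\cdot,\cdot\rangle$.
- **(J2)** For $x\in M$, the self-adjoint map $A\mapsto x\circ A$ has eigenvalues $1,\frac12,0$. The first two eigenspaces are $\mathbb Rx$ and $T_xM$.
- **(J3)** Every $\rho\in V$ can be written as $\sum_j\lambda_jc_j$, with $\lambda_1\ge\lambda_2\ge\cdots$ depending continuously on $\rho$. Here $c_j\in M$, $c_i\circ c_j=0$ for $i\ne j$, and $\sum_j\langle c_j,x\rangle=1$ for all $x\in M$.
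- **(J4)** The set $\{x\in M:\langle c_1+c_2,x\rangle=1\}$ contains a point orthogonal to any given $\theta\in M$. Indeed, this set is all of $M$ for a sphere. Otherwise it is a projective line, which meets every hyperplane.

Orthogonal points are at distance $\pi$ and are joined by several minimal geodesics. Hence $K$ contains no orthogonal pair.

Put $f_A(x)=\langle A,x\rangle$, and let $A'$ be the component of $A$ in $T_xM$. Then $\nabla f_A(x)=A'/2$. By (J2),
$$
\langle A,x\circ B\rangle=\langle A,x\rangle\langle B,x\rangle+\tfrac12\langle A',B'\rangle.
$$
Therefore
$$
(\nabla f_A,\nabla f_B)=f_{A\circ B}-f_Af_B. \tag{A.1}
$$
The function of the lemma is $f=f_\rho$, where $\rho=\int\theta\,d\mu(\theta)$. By (J3), its maximum over $M$ is $\lambda_1$, which is positive.

*Step 1: the maximum is attained in $K$.* Let $k$ maximize $f_{c_1}$ over $K$. Since $\int f_{c_1}d\mu=\lambda_1>0$, we have $f_{c_1}(k)>0$. By Lemma 2.1,
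$$
\nabla f(k)=\int\frac{\sin d(k,\theta)}{2d(k,\theta)}\log_k\theta\,d\mu(\theta)\in T_kK. \tag{A.2}
$$
Now $\rho\circ c_1=\lambda_1c_1$. Lemma 2.1 and (A.1) give
$$
0\ge(\nabla f(k),\nabla f_{c_1}(k))=\{\lambda_1-f(k)\}f_{c_1}(k).
$$
Hence $f(k)=\lambda_1$.

*Step 2: $\lambda_1>\lambda_2$.* By Carathéodory's theorem, $\rho=\sum_iw_i\theta_i$ for finitely many $\theta_i\in K$ and $w_i>0$. Suppose that $\lambda_1=\lambda_2$. By (J4), $f$ attains its maximum at some point orthogonal to $\theta_1$.

The function $\tilde f=f-\frac12w_1f_{\theta_1}$ then has maximum $\lambda_1$, attained only at points orthogonal to $\theta_1$. But $\tilde f$ also arises from a nonzero positive measure on $K$. By Step 1, it has a maximizer in $K$. Thus $K$ contains an orthogonal pair, which is a contradiction.

It follows that $m=c_1$ is the only maximizer of $f$, that $m\in K$, and that
$$
f(m)-f(x)\ge(\lambda_1-\lambda_2)(1-\langle m,x\rangle).
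$$
The gap $\lambda_1-\lambda_2$ is continuous and positive on the convex hull of $K$ in $V$, which is compact. Its minimum there serves as $\gamma$.

*Step 3: there is no other critical point in $K$.* If $k\in K$ is critical, then $\rho\circ k=f(k)k$ by (J2). So
$$
f(k)\langle k,m\rangle=\langle k,\rho\circ m\rangle=\lambda_1\langle k,m\rangle.
$$
Since $\langle k,m\rangle>0$, we get $f(k)=\lambda_1$, and hence $k=m$. ∎

### A.3. Proof of Proposition 2.1

Let $m$ minimize $F_\mu$ over $K$, and put $v=\int\log_m\theta\,d\mu$. Then $v\in T_mK$ and $\nabla F_\mu(m)=-2v$. Lemma 2.1 forces $v=0$. It remains to prove (2.1) for every solution $m\in K$ of the equation, since this also gives uniqueness.

(i) Suppose that $M$ is a Hadamard manifold. Integrating the comparison inequality $d^2(x,\theta)\ge|\log_mx-\log_m\theta|^2$ gives (2.1) with $c_K=1$.

(ii) Suppose that $M$ is compact of rank one, and scale it to have diameter $\pi$. Then $d^2(x,\theta)=\Phi(1-\langle x,\theta\rangle)$, where $\Phi(s)=\arccos^2(1-2s)$. At $s=\sin^2(r/2)$ we have $\Phi'(s)=4r/\sin r$. Thus $\Phi$ is convex and $\Phi'\ge4$.

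Define a finite measure on $K$, of mass at least $4$, by
$$
d\tilde\mu(\theta)=\frac{4d(m,\theta)}{\sin d(m,\theta)}\,d\mu(\theta).
$$
Let $f$ be the function of Lemma 2.2 for $\tilde\mu$. By (A.2), $\nabla f(m)=2\int\log_m\theta\,d\mu=0$, so $m$ is its critical point in $K$. The tangent-line inequality for $\Phi$ and Lemma 2.2 yield
$$
F_\mu(x)-F_\mu(m)\ge f(m)-f(x)\ge4\gamma\sin^2\{d(x,m)/2\}\ge\frac{4\gamma}{\pi^2}d^2(x,m).
$$

(iii) In a product, the minimal geodesics are exactly the tuples of minimal geodesics. Hence the image of $K$ in each factor is compact and strongly convex. Each component of $m$ solves the equation for the corresponding marginal of $\mu$, and $F_\mu$ is the sum of the Fréchet functions of the marginals. Adding the inequalities from (i) and (ii) proves (2.1). ∎

### A.4. Proof of Theorem 3.1

Let $k$ minimize $G_Q$ over $K$. Let $A\subset K$ be the compact set on which the maximum defining $G_Q(k)$ is attained. We claim that the convex hull of $\log_kA$ contains $0$.

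Otherwise, its point $v$ of least norm satisfies $(v,\log_k\theta)\ge|v|^2>0$ on $A$. By Lemma 2.1, $v\in T_kK$. Approximating $v$, we find $\theta_0\in K$ with
$$
\min_{\theta\in A}(\log_k\theta_0,\log_k\theta)>0.
$$
By Danskin's formula [5], the one-sided derivative of $G_Q$ along the segment from $k$ to $\theta_0$ is $-2$ times this minimum. This contradicts the choice of $k$.

So there is a probability measure $\mu$ on $A$ with $\int\log_k\theta\,d\mu=0$. Fubini's theorem and (2.1) give
$$
G_Q(k)=F_\mu(k)-\int F_Q\,d\mu=\int\{F_\mu(k)-F_\mu(a)\}\,dQ(a)\le-c_K\int d^2(a,k)\,dQ(a).
$$
This is (3.1) for the point $k$. Moreover, for every $x\in M$,
$$
G_Q(x)\ge F_\mu(x)-\int F_Q\,d\mu\ge G_Q(k)+c_Kd^2(x,k). \tag{A.3}
$$
Thus $k$ is the only minimizer over $M$, and $\Pi(Q)=k$.

Adding the inequalities (A.3) for two actions $Q$ and $Q'$ gives
$$
c_Kd^2(\Pi(Q),\Pi(Q'))\le\max_K|F_Q-F_{Q'}|,
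$$
which proves continuity. Equivariance follows from uniqueness. ∎

### A.5. Proof of Lemma 4.1

We use the classical construction of split subalgebras; compare [2]. Let $\mathfrak g=\mathfrak k+\mathfrak p$ belong to the noncompact dual of $M$. Write $\sigma$ for the Cartan involution, $\mathfrak a$ for a Cartan subspace and $\Sigma$ for the restricted root system. The system $\Sigma$ is irreducible of rank at least two. By the classification of root systems, one of the following holds.

1. Two roots $\beta_1,\beta_2$ of maximal length make the angle $2\pi/3$.
2. $\Sigma$ has type $C_n$ or $BC_n$ with $n\ge2$, where $B_2=C_2$. In this case put $\beta_1=e_1-e_2$ and $\beta_2=2e_2$.

In both cases, $\beta_1-\beta_2$ is too long to be a root.

Choose $E_j\in\mathfrak g_{\beta_j}$ and $F_j=-\sigma E_j$ so that $H_j=[E_j,F_j]\in\mathfrak a$ is the coroot of $\beta_j$ [16, Proposition 6.52]. Then $[E_1,F_2]=[E_2,F_1]=0$. The remaining Serre relations follow from the finite-dimensional representation theory of $\mathfrak{sl}_2$.

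By Serre's theorem, these elements generate a split subalgebra $\mathfrak g'$. It is isomorphic to $\mathfrak{sl}(3,\mathbb R)$ in case 1 and to $\mathfrak{so}(2,3)$ in case 2. It is $\sigma$-stable, with Cartan subspace $\mathfrak a'=\operatorname{span}(H_1,H_2)$.

The Lie triple system $\mathfrak g'\cap\mathfrak p$ gives, on passing to compact duals, a totally geodesic immersion of the simply connected space $X_1$ or $X_2$ into $M$. By irreducibility, the immersion is isometric up to scale. It remains to show that, for $H\in\mathfrak a'$, the maximum of $|\alpha(H)|$ over $\Sigma$ is attained at a root of $\mathfrak g'$.

In case 2, $H=(x_1,x_2,0,\dots,0)$. The maximum is $2\max(|x_1|,|x_2|)$, and it is attained at $2e_1$ or $2e_2$.

In case 1, put $\beta_3=-\beta_1-\beta_2$ and $H_3=-H_1-H_2$. Write $H=\sum_jt_jH_j$ with $\sum_jt_j=0$, so that $\beta_j(H)=3t_j$. Let $\alpha$ be a root other than the $\pm\beta_j$. Since the $\beta_j$ have maximal length, the integers $\alpha(H_j)$ lie in $\{0,\pm1\}$. They also sum to zero. Hence $|\alpha(H)|\le2\max_j|t_j|\le\max_j|\beta_j(H)|$. ∎

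### A.6. Proof of Proposition 4.1

*Reduction.* For each of $X=X_1,X_2$, we construct a totally geodesic immersion $\iota:N\to X$, isometric up to scale, and compact strongly convex sets $C_\lambda\subset C_1\subset N$. These sets converge to $C_1$ as $\lambda\uparrow1$, and all segments of $C_\lambda$ have $\omega<\pi$ when $\lambda<1$.

Identify the sets with their images in $M$. By Lemma 4.1 and (4.1), $C_\lambda\in\mathfrak C(M)$ for $\lambda<1$. By continuity, distances within $C_1$ are the same in $N$ and in $M$. To prove (i), it suffices to find a three-point distribution $\mu$ on $C_1$ with
$$
\min_MF_\mu<\min_{C_1}F_\mu. \tag{A.4}
$$
Indeed, this strict inequality persists when the atoms are moved to nearby points of $C_\lambda$. We then take $K=C_\lambda$.

*The space $X_1$.* Take $N=\mathbb S^2$, with $\iota$, $C_\lambda$ and $\mu$ as in Example 4.1 for $n=3$. The paths $\exp\{i\pi t(I/3-xx^T)\}$ stay in $X_1$, so the upper bound (4.2) remains valid in $M$. Together with (4.3), it proves (A.4).

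*The space $X_2$.* Consider the oriented plane $p\wedge q$, with $p,q$ orthonormal. A tangent vector there is a pair $(\xi,\zeta)$ of vectors orthogonal to the plane, namely the velocities of $p$ and $q$. We write it as $z=\xi+i\zeta$. The metric is $(z,z')=\operatorname{Re}(z\cdot\bar z')$, where the dot product is complex bilinear. For orthonormal $\xi,\zeta$,
$$
\exp(t\xi+ir\zeta)=(p\cos t+\xi\sin t)\wedge(q\cos r+\zeta\sin r),\qquad\omega(t\xi+ir\zeta)=|t|+|r|. \tag{A.5}
$$
The second formula holds because the roots are $\pm t$, $\pm r$ and $\pm t\pm r$.

Let $b_1,b_2,e_1,e_2,e_3$ be an orthonormal basis of $\mathbb R^5$, and let $\mathbb S^2$ be the unit sphere of $\operatorname{span}(e_1,e_2,e_3)$. Put
$$
N=\mathbb R\times\mathbb S^2,\qquad\iota(t,x)=(b_1\cos t+b_2\sin t)\wedge x.
$$
By (A.5), $\iota$ is a totally geodesic isometric immersion. The segment from $(t,x)$ to $(t',x')$ has $\omega=|t-t'|+d(x,x')$.

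*Step 1: the convex sets.* Choose unit vectors $u_1,u_2\in\operatorname{span}(e_1,e_2)$ with $u_1\cdot u_2=1/3$. Put
$$
\tau=\tfrac14,\qquad a_j=u_j\sin\tau-e_3\cos\tau.
$$
Let $D$ be the spherical triangle with vertices $e_3,a_1,a_2$. It is strongly convex, since the vertices are linearly independent. Each $x\in D$ has the form $s_1u_1+s_2u_2+x_3e_3$ with $s_1,s_2\ge0$. Hence $D$ lies in the closed hemisphere centred at $u_j$, on which $d(\cdot,u_j)$ is convex. The functions
$$
g_j(x)=\min\{\tau,\ \pi/2-d(x,u_j)\},\qquad j=1,2,
$$
are therefore nonnegative and concave along the segments of $D$.

If $x\in D$ and $x_3=0$, then $\pi/2-d(x,u_j)\ge\arcsin(1/3)>\tau$. So $g_1=g_2=\tau$ near this arc. Define
$$
(U,L)=\begin{cases}(g_1,g_2),&x_3\le0,\\ (g_2,g_1),&x_3\ge0.\end{cases}
$$
Both $U$ and $L$ are locally concave, and hence concave. The sets
$$
C_\lambda=\{(t,x):x\in D,\ -\lambda L(x)\le t\le\lambda U(x)\},\qquad0<\lambda\le1,
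$$
are thus compact and strongly convex in $N$.

We claim that
$$
U(x)+L(x')+d(x,x')\le\pi\qquad\text{for all }x,x'\in D. \tag{A.6}
$$
If $x_3x_3'>0$, then $x\cdot x'\ge0$, and the left side is at most $2\tau+\pi/2<\pi$. Otherwise there is a single index $j$ such that
$$
U(x)+L(x')=g_j(x)+g_j(x')\le\pi-d(x,u_j)-d(x',u_j)\le\pi-d(x,x').
$$
This proves (A.6). Since $d(x,x')<\pi$ on $D$, the segments of $C_\lambda$ satisfy
$$
\omega\le\lambda\{\pi-d(x,x')\}+d(x,x')<\pi\qquad\text{for }\lambda<1.
$$

*Step 2: minimal geodesics making a smaller angle.* The set $C_1$ contains
$$
y=(0,e_3),\qquad p_1=(\tau,a_1),\qquad p_2=(-\tau,a_2).
$$
Put $\xi_1=b_2$, $\xi_2=-b_2$, $n_j=\xi_j+iu_j$ and $\eta=\pi/2-\tau$. The segment of $C_1$ from $y$ to $p_j$ has initial velocity
$$
v_j=\tau\xi_j+i(\pi-\tau)u_j=\tfrac\pi2n_j-\eta\bar n_j.
$$

Define a skew-symmetric map $J_j$ of $\mathbb R^5$ by
$$
b_1\mapsto-e_3,\qquad e_3\mapsto b_1,\qquad\xi_j\mapsto u_j,\qquad u_j\mapsto-\xi_j,
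$$
and let it vanish on the orthogonal complement of these four vectors. The rotations $e^{\varphi J_j}$ fix the oriented planes $\iota(y)=b_1\wedge e_3$ and
$$
\iota(p_j)=(b_1\cos\tau+\xi_j\sin\tau)\wedge(-e_3\cos\tau+u_j\sin\tau).
$$
They act on tangent vectors at $\iota(y)$ by $z\mapsto e^{-i\varphi}e^{\varphi J_j}z$. This action multiplies $n_j$ by $e^{-2i\varphi}$ and fixes $\bar n_j$.

For every real $s$, the vectors
$$
w_1=\tfrac\pi2e^{is}n_1-\eta\bar n_1,\qquad w_2=\tfrac\pi2e^{-is}n_2-\eta\bar n_2
$$
are therefore initial velocities of geodesics from $y$ to $p_1$ and $p_2$, with $|w_j|=|v_j|$. From $n_1\cdot\bar n_2=-2/3$ and $n_1\cdot n_2=-4/3$, we obtain
$$
(w_1,w_2)=-\frac{\pi^2}6\cos2s+\frac{4\pi\eta}3\cos s-\frac{2\eta^2}3.
$$
At $s=0$, this equals $(v_1,v_2)$, has first derivative zero, and has second derivative $4\pi\tau/3>0$. We may thus fix $s\ne0$ such that
$$
|w_1+w_2|>|v_1+v_2|. \tag{A.7}
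$$

*Step 3: the distribution.* Let $\mu$ give $y,p_1,p_2$ masses proportional to $1,\varepsilon,\varepsilon$. Then $F_\mu$ is a positive multiple of
$$
F(x)=d^2(x,y)+\varepsilon\{d^2(x,p_1)+d^2(x,p_2)\}.
$$
Varying the geodesic with velocity $w_j$ in $M$ gives
$$
d^2(\exp_yu,p_j)\le|w_j|^2-2(u,w_j)+O(|u|^2).
$$
Taking $u=\varepsilon(w_1+w_2)$, we find
$$
\min_MF\le F(y)-\varepsilon^2|w_1+w_2|^2+O(\varepsilon^3).
$$

Within $C_1$, distances may be computed in $N$. There $d^2(\cdot,p_j)$ is smooth near $y$, since $d(e_3,a_j)<\pi$. By Taylor's formula and compactness, there is a constant $B$ such that
$$
d^2(x,p_j)\ge|v_j|^2-2(u,v_j)-B|u|^2
$$
for all $x\in C_1$, where $u=\log_yx$ in $N$. For small $\varepsilon$, it follows that
$$
F(x)-F(y)\ge(1-2B\varepsilon)|u|^2-2\varepsilon(u,v_1+v_2)\ge-\frac{\varepsilon^2|v_1+v_2|^2}{1-2B\varepsilon}.
$$
By (A.7), inequality (A.4) holds when $\varepsilon$ is small enough. This proves (i).

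*Proof of (ii).* Mix the distribution from (i) with a small amount of a distribution of full support on $K$. This gives a prior $\Lambda$ of full support with $\min_MF_\Lambda<\min_KF_\Lambda$.

By homogeneity, the normalizing constant of the model does not depend on $\theta$. The density of every posterior with respect to $\Lambda$ thus lies between $e^{-\kappa\ell^2}$ and $e^{\kappa\ell^2}$, where $\ell$ is the diameter of $M$. For small $\kappa$, all posteriors satisfy the same strict inequality as $\Lambda$.

Let $\delta(z)$ be a measurable choice of posterior Fréchet mean, which exists by continuity and compactness. It never lies in $K$. Its Bayes risk is strictly smaller than that of every $K$-valued estimator, randomized or not. Finally, all risk functions are continuous in $\theta$ and $\Lambda$ has full support, so the Bayes estimator $\delta$ is admissible. ∎

### A.7. Proof of Theorem 4.1

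The space $M$ is a product of a Euclidean space and simply connected irreducible spaces of compact or noncompact type. The Euclidean and noncompact factors are Hadamard manifolds.

If (e) holds, then $M\in\mathfrak M$. Theorem 3.1, Corollary 3.1 and Proposition 2.1 give (a), (b) and (d), respectively. Clearly (d) implies (c). Applying (a) to a Fréchet mean shows that (a) also implies (c).

If (e) fails, write $M=M_1\times M_2$ with $M_1$ as in Lemma 4.1, and fix $o\in M_2$. Take $K\subset M_1$ from Proposition 4.1. Then $K\times\{o\}\in\mathfrak C(M)$. Part (i) of that proposition contradicts (c), and the estimator $(\delta,o)$ from part (ii) contradicts (b). ∎
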